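\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Sharp moment bounds for the wavelet coefficients of the Hermite processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic variance of the modified wavelet variation of a Hermite process depends on the mother wavelet through the kurtosis of one coefficient. We find all the values that it can take. To do so, we prove that, among the normalized Wiener integrals with respect to a Hermite process of any order $q\geq2$ and Hurst parameter $H$, the integral of $(1+t^2)^{-H}$ has the largest cumulants and moments of every integer order. We describe the cases of equality and prove a quadratic stability estimate. We also characterize the sequences of integrands whose integrals are asymptotically normal.
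\end{abstract}

\section{Introduction}

Fix an integer $q\geq2$ and $H\in(\frac12,1)$, and put $\alpha=(2-2H)/q$. Let $k_t(y)=c_\alpha(t-y)_+^{-(1+\alpha)/2}$, where $c_\alpha>0$ is such that $\int_\R k_sk_t=|s-t|^{-\alpha}$. The \textit{Hermite process} of order $q$ and Hurst parameter $H$ is
\[
Z_t=\sqrt{\frac{H(2H-1)}{q!}}\;I_q\Big(\int_0^tk_u^{\otimes q}\,du\Big),\qquad t\in\R,
\]
where $I_q$ is the multiple Wiener--It\^o integral. For $q=2$ it is called the Rosenblatt process. These processes are the non-Gaussian limits in the theorems of Dobrushin and Major \cite{DM} and Taqqu \cite{Ta}. They are $H$-self-similar and have stationary increments.

The classical estimators of $H$, built on quadratic or wavelet variations, have non-Gaussian fluctuations \cite{BaTu,CTV}. Ayache and Tudor \cite{AT} obtained Gaussian fluctuations by keeping only well separated increments (see also \cite{ALT}). Loosveldt and Tudor \cite{LT} did the same with the wavelet coefficients
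\[
c(a,k)=\sqrt a\int_\R\Psi(x)Z_{a(x+k)}\,dx.
\]
Their modified wavelet variation converges to a centred normal law with variance
\begin{equation}\label{K}
K_{\Psi,H}=\frac{\E[c(1,0)^4]}{\E[c(1,0)^2]^2}-1.
\end{equation}
For a Gaussian process, this number would equal $2$ for every $\Psi$. For a Hermite process it depends on $\Psi$, which the statistician is free to choose. How small and how large can it be, and which wavelets come close to the extremes?

A wavelet coefficient is a Wiener integral $\int f\,dZ$ in the sense of \cite{MT}, so we are asking how far from Gaussian such an integral can be. Much is known for a fixed integrand: see \cite{BaTu,VT} for cumulants in the Rosenblatt case and \cite{Mo} for smoothness of the law. Hypercontractivity bounds \eqref{K} uniformly in $\Psi$, but with a constant that ignores $H$. To our knowledge, the optimization over the integrand has not been considered.

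We solve it here, for all moments at once. Let $Y$ be the integral
\[
\int_\R\frac{dZ_t}{(1+t^2)^H}
\]
divided by its standard deviation. We prove that every Wiener integral $X=\int f\,dZ$ of variance one satisfies
\[
\big|\E[X^p]\big|\leq\E[Y^p]\qquad\text{for all integers }p\geq1,
\]
and that the same holds for cumulants. We deduce that, whatever the prescribed number of vanishing moments, $K_{\Psi,H}$ takes exactly the values in the open interval $(2,\E[Y^4]-1)$. For the Rosenblatt process with $H=3/4$, the upper end is about $11.78$.

The closest earlier result is Beckner's conformally invariant multilinear Hardy--Littlewood--Sobolev inequality \cite[Theorem 6]{Be}. It maximizes the integrals which make up the cumulants of $X$, under a constraint on $\|f\|_{L^{1/H}}$. That norm is not controlled by the variance. Moreover, the usual rearrangements increase the variance together with the cumulants, so they do not apply to our problem. Conversely, our inequality and Lieb's \cite{Li} together give back the sharp $L^{1/H}$ bound for the cumulants.

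Our proof combines two properties of the cumulants: they have a positive kernel in the frequency domain, and they are M\"obius invariant in the time domain. The second property is familiar for Wick powers in conformal field theory. Several other ingredients are borrowed. Deducing symmetry from the phase of a Fourier transform is a method of Lenzmann and Sok \cite{LS}. Identifying an optimizer from the symmetries of its conformal images goes back to \cite{Li,CL,FL}. Our compactness argument follows the pattern of \cite{Ge}, and our stability argument that of \cite{BE,CFW}, except that we do not compute the spectrum of the second variation.

Section \ref{s2} gives the two expressions of the cumulants. Section \ref{s3} characterizes the integrands whose integrals are nearly Gaussian. This also supplies the compactness needed in Section \ref{s4}, where we prove the main result, Theorem \ref{main}, and compute its constants. Section \ref{s5} returns to the wavelet variation and to the estimator of \cite{LT}. The classical results that we use are stated in the Appendix as (A1)--(A6). Unless otherwise indicated, $c$ and $C$ are positive constants depending only on $q$, $H$ and the order $p$ of the cumulant.

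\section{The wavelet coefficients and their cumulants}\label{s2}

All functions of time are real-valued, and $\widehat f(\xi)=\int e^{-it\xi}f(t)\,dt$. For $a\in(0,1)$, let $\Hs_a$ be the completion of $C_c^\infty(\R)$ for the norm
\[
\|f\|_a^2=\iint f(s)f(t)|s-t|^{-a}\,ds\,dt=\int|\widehat f|^2\,d\nu_a,\qquad\nu_a(d\xi)=b_a|\xi|^{a-1}d\xi,
\]
where $b_a>0$ is a constant. This is the homogeneous Sobolev space $\dot H^{(a-1)/2}$, see \cite[Chapter 1]{BCD}. It contains $L^{2/(2-a)}$ continuously and densely. Its dual $\Hs_a'=\dot H^{(1-a)/2}$, which we equip with the dual norm, embeds in $L^{2/a}$. The indicator of a bounded interval $J$ belongs to $\Hs'_a$, with norm proportional to $|J|^{a/2}$.

We write $\Hs=\Hs_{2-2H}$, with norm $\|\cdot\|$ and scalar product $\langle\cdot,\cdot\rangle$. Thus $L^{1/H}\subset\Hs$. For $1\leq r\leq q$, the map $f\mapsto\int f(t)k_t^{\otimes r}dt$ extends to an isometry from $\Hs_{r\alpha}$ into $L^2(\R^r)$. When $r=q$ we denote it by $f\mapsto L_f$, and we set
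\[
X(f)=\frac{I_q(L_f)}{\sqrt{q!}}=\frac1{\sqrt{H(2H-1)}}\int_\R f\,dZ,\qquad f\in\Hs.
\]
Then $\E[X(f)^2]=\|f\|^2$, and $X(\Hs)$ is the closed linear span of $Z$ in $L^2(\Omega)$.

For $Q\geq1$, let $\mathcal W_Q$ be the set of nonzero $C^1$ functions $\Psi$, supported in $[0,1]$, with $\int x^j\Psi(x)\,dx=0$ for $0\leq j<Q$. These are the properties of the wavelet used in \cite{LT}, and we do not impose orthonormality. The function $f_\Psi(t)=\int_t^\infty\Psi$ is supported in $[0,1]$, and Fubini's theorem gives
\begin{equation}\label{coef}
c(a,0)=\sqrt a\int_\R f_\Psi(t/a)\,dZ_t.
\end{equation}

Let $\Lambda_p(f_1,\dots,f_p)$ be the joint cumulant of $X(f_1),\dots,X(f_p)$, and put $\kappa_p(f)=\Lambda_p(f,\dots,f)$. By (A1), $\Lambda_p$ is a bounded symmetric multilinear form on $\Hs$, and it vanishes when $pq$ is odd. We call $p$ \textit{admissible} if $p\geq3$ and $pq$ is even. The set $\mathcal G_p$ of connected diagrams, defined in (A1), is then nonempty. Indeed, one can take a cycle with edge multiplicities $q/2$ if $q$ is even, and with multiplicities alternately $1$ and $q-1$ if $p$ is even.

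\begin{lemma}\label{cum}
Let $p$ be admissible and $\Sigma_p=\{\lambda\in\R^p:\sum_i\lambda_i=0\}$.
\begin{enumerate}
\item For $f_1,\dots,f_p\in L^{1/H}$,
\begin{equation}\label{time}
\Lambda_p(f_1,\dots,f_p)=q!^{-p/2}\sum_{G\in\mathcal G_p}\int_{\R^p}\prod_{i=1}^pf_i(t_i)\prod_{ij\in G}|t_i-t_j|^{-\alpha}\,dt,
\end{equation}
where the edges $ij$ of $G$ are counted with multiplicity.
\item There is a positive, permutation invariant measure $\mu_p$ on $\Sigma_p$, with the same null sets as Lebesgue measure, such that for $f_1,\dots,f_p\in\Hs$,
\begin{equation}\label{freq}
\Lambda_p(f_1,\dots,f_p)=\int_{\Sigma_p}\prod_{i=1}^p\widehat f_i(\lambda_i)\,\mu_p(d\lambda).
\end{equation}
\item If $\|f_i\|\leq1$ for all $i$, and $A$ is a nonempty proper subset of $\{1,\dots,p\}$, then
\[
|\Lambda_p(f_1,\dots,f_p)|\leq C\max_{i\in A,\ j\notin A,\ 1\leq r<q}\|L_{f_i}\otimes_rL_{f_j}\|_{L^2}.
\]
\end{enumerate}
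The integrals in \eqref{time} and \eqref{freq} converge absolutely.
\end{lemma}

\begin{proof}
Apply (A1) to the kernels $L_{f_i}$ and integrate first over the edge variables. This gives \eqref{time}. Fubini's theorem applies because $k_t\geq0$ and $|f_i|\in\Hs$.

For the second point, we use the spectral form of the kernel \cite{Ta}:
\[
\widehat{L_f}(\xi_1,\dots,\xi_q)=\widehat f(\xi_1+\dots+\xi_q)\prod_j\widehat k_0(\xi_j),\qquad\widehat k_0(\xi)\widehat k_0(-\xi)\frac{d\xi}{2\pi}=\nu_\alpha(d\xi).
\]
Orient the edges $e$ of $G$. For $\xi=(\xi_e)$, let $(\partial_G\xi)_i$ be the sum of the $\xi_e$ over the edges leaving $i$, minus the sum over those entering $i$. By Plancherel's formula on each edge, the integral attached to $G$ equals
\[
\int\prod_i\widehat f_i\big((\partial_G\xi)_i\big)\prod_e\nu_\alpha(d\xi_e).
\]
It converges absolutely by the Cauchy--Schwarz inequality in (A1). Let $\mu_p$ be $q!^{-p/2}$ times the sum over $G$ of the images of $\bigotimes_e\nu_\alpha$ under $\partial_G$. Since $G$ is connected, the linear map $\partial_G$ has range $\Sigma_p$, which gives the assertion on null sets. Permutation invariance holds because $\nu_\alpha$ is even and $\mathcal G_p$ is stable under relabelling.

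Finally, in each $G\in\mathcal G_p$, some $i\in A$ and $j\notin A$ are joined by $r\geq1$ edges. We have $r<q$, because $G$ is connected and $p\geq3$. Integrating over these $r$ variables produces $L_{f_i}\otimes_rL_{f_j}$. We then apply the Cauchy--Schwarz inequality in (A1) to the remaining variables.
\end{proof}

For a real M\"obius map $\gamma(t)=(a_1t+a_2)/(a_3t+a_4)$, with $a_1a_4\neq a_2a_3$, set
\[
\Pi_\gamma f=|\gamma'|^H\,f\circ\gamma.
\]
This is an isometry of $L^{1/H}$, and $\Pi_{\gamma_1}\Pi_{\gamma_2}=\Pi_{\gamma_2\circ\gamma_1}$. We write $R_\theta$ for the operator associated with the map $\tan x\mapsto\tan(x+\theta)$. These maps, called \textit{rotations}, are the elements of $PSL_2(\R)$ fixing the point $\mathrm i$ of the upper half-plane. Let $h$ be the positive multiple of $(1+t^2)^{-H}$ with $\|h\|=1$, so that $Y=X(h)$.

\begin{lemma}\label{mob}
\mbox{}
\begin{enumerate}
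\item Each $\Pi_\gamma$ extends to an orthogonal map of $\Hs$ which preserves every $\Lambda_p$.
\item For $f\in\Hs$, the map $\theta\mapsto R_\theta f$ is continuous. It is constant if and only if $f\in\R h$.
\item If $f\in\Hs$ and the affine maps $\gamma_n$ leave every compact subset of the affine group, then $\Pi_{\gamma_n}f\rightharpoonup0$ weakly in $\Hs$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|\gamma(s)-\gamma(t)|^2=|\gamma'(s)\gamma'(t)|\,|s-t|^2$. Substitute $t_i=\gamma(s_i)$ in \eqref{time}. Each vertex has degree $q$, so it receives the factor $|\gamma'(s_i)|^{1-q\alpha/2}=|\gamma'(s_i)|^H$. The same computation applies to the norm, and the first point follows by density.

Write $f\in L^{1/H}$ as $f(t)=(1+t^2)^{-H}\varphi(\arctan t)$. This identifies $L^{1/H}(\R)$ isometrically with $L^{1/H}(\R/\pi\mathbb Z)$, and $R_\theta$ with the translation by $\theta$. Hence $\theta\mapsto R_\theta f$ is continuous, $R_\theta h=h$, and $\pi^{-1}\int_0^\pi R_\theta f\,d\theta\in\R h$. These properties extend to $f\in\Hs$ by density, which proves the second point.

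For $f\in C_c^\infty$, the third point holds for the weak topology of $L^{1/H}$, since $1<1/H<\infty$. It therefore holds for the weak topology of $\Hs$, and we conclude by density again.
\end{proof}

\section{The nearly Gaussian Wiener integrals}\label{s3}

We will see that the distance from $X(f)$ to the normal law is governed by
\[
\rho(f)=\sup_J|J|^{H-1}\Big|\int_Jf\Big|,
\]
where $J$ runs over the bounded intervals and the integral denotes the duality with $\one_J$. Note that $\rho(f)\leq C\|f\|$.

\subsection{The Haar decomposition of the contractions}

Let $\chi_J$ be the $L^2$-normalized Haar function of a dyadic interval $J$. We recall the proof of a classical estimate.

\begin{lemma}\label{haar}
If $|s|<\frac12$ and $w\in\dot H^s$, then
\[
\sum_{J\text{ dyadic}}|J|^{-2s}\Big(\int w\chi_J\Big)^2\leq C_s\int|\widehat w(\xi)|^2|\xi|^{2s}\,d\xi.
\]
\end{lemma}

\begin{proof}
We may assume $w\in C_c^\infty$. Put $\chi=\chi_{[0,1)}$ and choose $\delta\in(2|s|,1)$. Since $|\widehat\chi(\xi)|\leq C\min(|\xi|,|\xi|^{-1})$, the sum $\sum_k|\widehat\chi(\xi+2\pi k)|^{2-\delta}$ is bounded. Parseval's identity and the Cauchy--Schwarz inequality give
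\[
\sum_{|J|=1}\Big(\int w\chi_J\Big)^2=\frac1{2\pi}\int_0^{2\pi}\Big|\sum_k(\widehat w\,\overline{\widehat\chi})(\xi+2\pi k)\Big|^2d\xi\leq C_s\int|\widehat w|^2|\widehat\chi|^\delta.
\]
By scaling, the same bound holds for $|J|=2^j$, with $\widehat\chi(2^j\xi)$ in place of $\widehat\chi(\xi)$. It remains to note that $\sum_j2^{-2sj}|\widehat\chi(2^j\xi)|^\delta\leq C_s|\xi|^{2s}$.
\end{proof}

Fix $1\leq r<q$, and let $T_f:L^2(\R^r)\to L^2(\R^{q-r})$ be the operator with kernel $L_f$. In terms of Hilbert--Schmidt norms,
\begin{equation}\label{hs}
\|T_f\|_{HS}=\|f\|,\qquad\|L_f\otimes_rL_g\|_{L^2}=\|T_gT_f^*\|_{HS}.
\end{equation}
The next proof is a dyadic version of Bony's paraproduct decomposition \cite[Chapter 2]{BCD}.

\begin{lemma}\label{op}
\mbox{}
\begin{enumerate}
\item If $\|f\|\leq1$, then $c\,\rho(f)\leq\|T_f\|_{op}\leq C\rho(f)^{\alpha/2}$.
\item If $f_n\rightharpoonup0$ in $\Hs$, then $\|T_{f_n}\phi\|_{L^2}\to0$ for every $\phi\in L^2(\R^r)$.
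\end{enumerate}
\end{lemma}

\begin{proof}
Put $a=r\alpha$ and $b=(q-r)\alpha$, so that $H+\frac a2+\frac b2=1$. For $\phi$ and $\psi$ in the unit balls of $L^2(\R^r)$ and $L^2(\R^{q-r})$, set
\[
u(t)=\int k_t^{\otimes r}\phi,\qquad v(t)=\int k_t^{\otimes(q-r)}\psi.
\]
The maps $\phi\mapsto u$ and $\psi\mapsto v$ are adjoints of isometries. Hence $u$ and $v$ range over the whole unit balls of $\Hs_a'\subset L^{2/a}$ and $\Hs_b'\subset L^{2/b}$. For $f\in C_c^\infty$, Fubini's theorem gives $\int\psi\,T_f\phi=\int fuv$. Taking $u=c|J|^{-a/2}\one_J$ and $v=c|J|^{-b/2}\one_J$ proves the lower bound, which extends to $\Hs$ by density.

For dyadic $J$, define
\begin{align*}
F_J&=|J|^{H-\frac12}\int f\chi_J,&U_J&=|J|^{\frac a2-\frac12}\int u\chi_J,&V_J&=|J|^{\frac b2-\frac12}\int v\chi_J,\\
F^0_J&=|J|^{H-1}\int_Jf,&U^0_J&=|J|^{\frac a2-1}\int_Ju,&V^0_J&=|J|^{\frac b2-1}\int_Jv.
\end{align*}
By Lemma \ref{haar} and the definition of $\rho$,
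\begin{equation}\label{seq}
\|F\|_{\ell^2}\leq C\|f\|,\qquad\|U\|_{\ell^2}+\|V\|_{\ell^2}\leq C,\qquad\|F\|_{\ell^\infty}+\|F^0\|_{\ell^\infty}\leq3\rho(f).
\end{equation}
Let $J^{(k)}$ be the $k$th dyadic ancestor of $J$. The mean of $u$ on $J^{(k)}$ tends to zero as $k\to\infty$, so telescoping these means gives
\[
|U^0_J|\leq\sum_{k\geq1}2^{-ka/2}|U_{J^{(k)}}|.
\]
Each interval is the $k$th ancestor of $2^k$ intervals, and $a\geq\alpha$. Therefore
\begin{equation}\label{means}
\|U^0\|_{\ell^{4/\alpha}}\leq\sum_{k\geq1}2^{-ka/2+k\alpha/4}\|U\|_{\ell^{4/\alpha}}\leq C,\qquad\text{and likewise}\quad\|V^0\|_{\ell^{4/\alpha}}\leq C.
\end{equation}

Let $P_j$ denote averaging over the dyadic intervals of length $2^j$. In $L^{1/(1-H)}$, the product $(P_ju)(P_jv)$ tends to $uv$ as $j\to-\infty$ and to $0$ as $j\to+\infty$. We integrate its successive differences against $f$ and use $\chi_J^2=\one_J/|J|$. This yields
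\begin{equation}\label{para}
\int\psi\,T_f\phi=\sum_J\big(F_JU_JV^0_J+F_JU^0_JV_J+F^0_JU_JV_J\big).
\end{equation}
Define $\ell^m$ by $\frac1m=\frac12-\frac\alpha4$. By \eqref{seq}, \eqref{means} and H\"older's inequality, the first two sums converge absolutely and are bounded by
\[
C\|F\|_{\ell^m}\leq C\|F\|_{\ell^2}^{1-\alpha/2}\|F\|_{\ell^\infty}^{\alpha/2}\leq C\|f\|^{1-\alpha/2}\rho(f)^{\alpha/2}.
\]
The third is bounded by $C\rho(f)$. Thus \eqref{para} extends to all $f\in\Hs$, and the upper bound follows.

Now fix $\phi$ and take the supremum over $\psi$ in \eqref{para}. We get
\[
\|T_f\phi\|_{L^2}\leq C\big(\|FU\|_{\ell^1}+\|FU^0\|_{\ell^2}+\|F^0U\|_{\ell^2}\big).
\]
For $f=f_n\rightharpoonup0$, the sequences $F$ and $F^0$ tend to zero coordinatewise, and stay bounded in $\ell^2$ and $\ell^\infty$ respectively. Since $U\in\ell^2$ and $U^0\in\ell^{4/\alpha}$ are fixed, the three terms tend to zero.
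\end{proof}

\subsection{The Central Limit Theorem for the Wiener integrals}

\begin{prop}\label{split}
Let $p$ be admissible.
\begin{enumerate}
\item If $\|f\|\leq1$, then $|\kappa_p(f)|\leq C\rho(f)^{\alpha/2}$.
\item If $f\in\Hs$ and $g_n\rightharpoonup0$, then $\Lambda_p(f,\dots,f,g_n,\dots,g_n)\to0$, provided that $f$ and $g_n$ both appear at least once.
\end{enumerate}
\end{prop}

\begin{proof}
We use \eqref{hs} and the third point of Lemma \ref{cum}. The first assertion follows from Lemma \ref{op} and $\|T_fT_f^*\|_{HS}\leq\|T_f\|_{op}\|f\|$. For the second, take an orthonormal basis $(e_j)$ of $L^2(\R^{q-r})$. Then $\|T_{g_n}T_f^*\|_{HS}^2=\sum_j\|T_{g_n}T_f^*e_j\|_{L^2}^2$ tends to zero, by Lemma \ref{op} and dominated convergence.
\end{proof}

Below, $d_W$ is the Wasserstein distance of order one.

\begin{theorem}\label{clt}
For every $f\in\Hs$ with $\|f\|=1$,
\[
c\,\rho(f)^4\leq\E[X(f)^4]-3\leq C\rho(f)^\alpha,\qquad d_W\big(X(f),N(0,1)\big)\leq C\rho(f)^{\alpha/2}.
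\]
For unit vectors $f_n$, the sequence $X(f_n)$ converges in distribution to $N(0,1)$ if and only if $\rho(f_n)\to0$.
\end{theorem}

\begin{proof}
For each $r$, we have $\|T_f\|_{op}^4\leq\|T_fT_f^*\|_{HS}^2\leq\|T_f\|_{op}^2$. Apply \eqref{hs}, Lemma \ref{op} and (A2).
\end{proof}

\section{The extremal Wiener integrals}\label{s4}

In this section $p$ is admissible, and $S_p=\sup_{\|f\|=1}|\kappa_p(f)|$. This number is finite, and it is positive because $\kappa_p(h)>0$ by \eqref{time}. A \textit{maximizer} is a unit vector $f$ with $|\kappa_p(f)|=S_p$. By Lemma \ref{mob}, the set of maximizers is stable under every $\Pi_\gamma$. A maximizer with $\kappa_p(f)=S_p$ satisfies the Lagrange equation
\begin{equation}\label{EL}
\Lambda_p(f,\dots,f,w)=S_p\langle f,w\rangle\qquad\text{for all }w\in\Hs.
\end{equation}
We will show that the set of maximizers is
\[
\M=\big\{\pm s^Hh(s(\cdot-t_0)):\ s>0,\ t_0\in\R\big\}.
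\]

\subsection{The maximizers and their symmetries}

\begin{lemma}\label{exist}
Suppose that $\|f_n\|=1$ and $|\kappa_p(f_n)|\to S_p$. Then there are affine maps $\gamma_n$ such that a subsequence of $\Pi_{\gamma_n}f_n$ converges in $\Hs$ to a maximizer.
\end{lemma}

\begin{proof}
By Proposition \ref{split}, $\liminf\rho(f_n)>0$. After affine changes of variable, we may therefore assume that $|\int_0^1f_n|\geq c$ for large $n$. Along a subsequence, $f_n\rightharpoonup f\neq0$. Put $x=\|f\|^2\in(0,1]$, so that $\|f_n-f\|^2\to1-x$. By multilinearity and Proposition \ref{split},
\[
\kappa_p(f_n)=\kappa_p(f)+\kappa_p(f_n-f)+o(1).
\]
Hence $S_p\leq S_p\big(x^{p/2}+(1-x)^{p/2}\big)$. As $p>2$, this forces $x=1$, and the convergence is strong.
\end{proof}

\begin{lemma}\label{phase}
Every maximizer $f$ is invariant under a reflection $t\mapsto2t_0-t$.
\end{lemma}

\begin{proof}
Let $f^\bullet\in\Hs$ be the even distribution with Fourier transform $|\widehat f|$. It has norm one, and $\kappa_p(f^\bullet)\geq|\kappa_p(f)|$ by \eqref{freq}. So $f^\bullet$ is a maximizer, and equality holds.

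We first show that the symmetric set $B=\{\widehat f\neq0\}$ has full measure. Apply \eqref{EL} to $f^\bullet$, with $\widehat w(\xi)=e^{-|\xi|}\one_{B^c}(\xi)$. The right-hand side vanishes. By \eqref{freq}, we obtain
\[
\lambda_1+\dots+\lambda_{p-1}\in B\qquad\text{for almost every }(\lambda_1,\dots,\lambda_{p-1})\in B^{p-1}.
\]
Put $\varphi(\xi)=e^{-|\xi|}\one_B(\xi)$. By induction on $k$, the convolution power $\varphi^{*(1+k(p-2))}$ vanishes almost everywhere outside $B$. On the other hand, $\varphi*\varphi$ is continuous and positive at $0$, hence positive on some interval $(-\delta,\delta)$. Then $\varphi^{*2j}>0$ on $(-j\delta,j\delta)$, so $\varphi^{*(1+2j)}$ is positive on any given bounded interval once $j$ is large. Taking $k$ even and large shows that $B^c$ is negligible.

The phase $\omega=\widehat f/|\widehat f|$ is thus defined almost everywhere. Since equality holds in the triangle inequality for \eqref{freq}, the product $\prod_i\omega(\lambda_i)$ is constant almost everywhere on $\Sigma_p$. Freezing $\lambda_4,\dots,\lambda_p$ when $p\geq4$, we find a bounded function $\zeta$ such that $\omega(x)\omega(y)=\zeta(x+y)$ for almost all $(x,y)$. Applying $\partial_x-\partial_y$ gives $\omega'\otimes\omega=\omega\otimes\omega'$ in the sense of distributions. Hence $\omega'$ is a constant multiple of $\omega$. As $|\omega|=1$ and $\omega(-\xi)=\overline{\omega(\xi)}$, we get $\omega(\xi)=\pm e^{-it_0\xi}$ for some real $t_0$. This means that $f=\pm f^\bullet(\cdot-t_0)$.
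\end{proof}

The Fourier transform singles out the point at infinity, while the cumulants do not. We can therefore apply Lemma \ref{phase} once for each point of the projective line.

\begin{prop}\label{max}
The set of maximizers is $\M$. In particular, $S_p=\kappa_p(h)$.
\end{prop}

\begin{proof}
Let $f$ be a maximizer, which exists by Lemma \ref{exist}. Given $x\in\R\cup\{\infty\}$, choose a M\"obius map $\gamma$ with $\gamma(\infty)=x$. By Lemma \ref{phase}, the maximizer $\Pi_\gamma f$ is invariant under a reflection $\iota$. Thus $\iota_x=\gamma\circ\iota\circ\gamma^{-1}$ satisfies $\Pi_{\iota_x}f=f$. The map $\iota_x$ reverses orientation and has exactly two fixed points, one of which is $x$. So there are infinitely many distinct $\iota_x$. The group
\[
\mathcal S=\{\gamma\in PSL_2(\R):\Pi_\gamma f=f\}
\]
contains all the maps $\iota_x\circ\iota_\infty$, and is therefore infinite.

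A parabolic or hyperbolic element is conjugate to a nontrivial translation or dilation. By the third point of Lemma \ref{mob}, applied to the iterates, it fixes no nonzero vector. Hence every element of $\mathcal S$ other than the identity is elliptic. By (A6), $\mathcal S$ has a fixed point in the upper half-plane. Replacing $f$ by an affine image, we may assume that this point is $\mathrm i$. Then $\mathcal S$ is an infinite, hence dense, subgroup of the rotations. The second point of Lemma \ref{mob} gives $f=\pm h$. So every maximizer belongs to $\M$, and by invariance every element of $\M$ is a maximizer.
\end{proof}

\subsection{The second variation}

Consider the quadratic form
\[
\mathcal E(g)=S_p\|g\|^2-(p-1)\Lambda_p(g,g,h,\dots,h).
\]
By \eqref{EL}, uniformly over the unit vectors $g\perp h$,
\begin{equation}\label{taylor}
\kappa_p\big(\sqrt{1-\varepsilon^2}\,h+\varepsilon g\big)=S_p-\frac p2\,\varepsilon^2\mathcal E(g)+O(|\varepsilon|^3).
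\end{equation}
Thus $\mathcal E\geq0$ on $h^\perp$, and $\mathcal N=\{g\perp h:\mathcal E(g)=0\}$ is a linear space. Let $\mathcal V$ be the space of vectors orthogonal to $h$ and to all the $R_\theta h'$, where $h'$ is the derivative of $h$.

\begin{lemma}\label{coercive}
We have $\mathcal E(g)\geq c\|g\|^2$ for all $g\in\mathcal V$.
\end{lemma}

\begin{proof}
We begin with the odd elements of $\mathcal N$. The function $h$ is an integrable positive mixture of centred Gaussian functions, so $\widehat h$ is continuous and strictly positive. If $g\in\Hs$ is odd, then $\widehat g=i\eta\widehat h$, with $\eta$ real, odd and locally integrable. Apply \eqref{EL} with $f=h$ and $\widehat w=\min(\eta^2,n)\widehat h$, and let $n\to\infty$. This gives
\[
\int\eta(\lambda_1)^2\prod_j\widehat h(\lambda_j)\,d\mu_p=S_p\|g\|^2.
\]
Also, by \eqref{freq},
\[
\int\eta(\lambda_1)\eta(\lambda_2)\prod_j\widehat h(\lambda_j)\,d\mu_p=-\Lambda_p(g,g,h,\dots,h).
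\]
The symmetry of $\mu_p$ then yields
\[
p\,\mathcal E(g)=\int_{\Sigma_p}\Big(\sum_j\eta(\lambda_j)\Big)^2\prod_j\widehat h(\lambda_j)\,\mu_p(d\lambda).
\]
If $\mathcal E(g)=0$, then $\sum_j\eta(\lambda_j)=0$ almost everywhere on $\Sigma_p$. As in Lemma \ref{phase}, $\eta(x)+\eta(y)$ is then a function of $x+y$, and applying $\partial_x-\partial_y$ shows that $\eta'$ is constant. Being odd, $\eta$ is linear. Therefore the odd elements of $\mathcal N$ are multiples of $h'$.

Next, let $g\in\mathcal N\cap\mathcal V$. The space $\mathcal N$ is stable under the rotations and under $\Pi_\iota$, where $\iota(t)=-t$, since these operators fix $h$. So the odd part of $R_\theta g$ is a multiple of $h'$. It is also orthogonal to $h'$, because $\langle R_\theta g,h'\rangle=\langle g,R_{-\theta}h'\rangle=0$. Hence $R_\theta g$ is even for every $\theta$, and
\[
R_\theta g=\Pi_\iota R_\theta g=R_{-\theta}\Pi_\iota g=R_{-\theta}g.
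\]
By Lemma \ref{mob}, $g\in\R h$, so $g=0$.

Finally, suppose that $\mathcal E(g_n)\to0$ for some unit vectors $g_n\in\mathcal V$. Along a subsequence, $g_n\rightharpoonup g\in\mathcal V$. Proposition \ref{split}, applied to $g_n-g$, gives
\[
(p-1)\Lambda_p(g,g,h,\dots,h)=\lim_n\,(p-1)\Lambda_p(g_n,g_n,h,\dots,h)=S_p.
\]
Thus $g\neq0$ and $\mathcal E(g)\leq0$, which contradicts $\mathcal N\cap\mathcal V=\{0\}$.
\end{proof}

\subsection{The sharp inequalities and their constants}

\begin{theorem}\label{main}
Let $q\geq2$, $H\in(\frac12,1)$ and $p\geq3$, with $pq$ even. For every $f\in\Hs$ with $\|f\|=1$,
\begin{equation}\label{stab}
c\,\dist(f,\M)^2\leq\kappa_p(h)-|\kappa_p(f)|\leq C\dist(f,\M)^2
\end{equation}
and
\begin{equation}\label{mom}
\big|\E[X(f)^p]\big|\leq\E[Y^p]-c\,\dist(f,\M)^2.
\end{equation}
The equality $|\E[X(f)^p]|=\E[Y^p]$ holds if and only if $f\in\M$. Moreover,
\begin{equation}\label{wass}
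\min_\pm d_W\big(X(f),\pm Y\big)\leq C\sqrt{\E[Y^4]-\E[X(f)^4]}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\delta=\dist(f,\M)$, and suppose first that $\delta$ is small. By the third point of Lemma \ref{mob}, the supremum of $\langle f,\cdot\rangle$ on $\M$ is attained. After an affine map and a change of sign, it is attained at $h$. By Proposition \ref{max}, $\M$ is stable under rotations. So the curve $s\mapsto R_\theta[h(\cdot+s)]$ lies in $\M$. It passes through $h$ with velocity $R_\theta h'$. Therefore $f$, like $h$, is orthogonal to every $R_\theta h'$, and
\[
f=\sqrt{1-\varepsilon^2}\,h+\varepsilon g,\qquad g\in\mathcal V,\quad\|g\|=1,\quad\varepsilon\leq\delta\leq\sqrt2\,\varepsilon.
\]
Now \eqref{taylor} and Lemma \ref{coercive} give \eqref{stab} for $\delta\leq\delta_0$, where $\delta_0>0$ is a constant. On the set $\{\delta\geq\delta_0\}$, the deficit $S_p-|\kappa_p(f)|$ is at most $S_p$, and it is bounded away from zero by Lemma \ref{exist} and Proposition \ref{max}. Since $\delta\leq2$, this proves \eqref{stab}.

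The moment $\E[X(f)^p]$ is the sum, over the partitions of $\{1,\dots,p\}$, of the products of the cumulants attached to the blocks. We have $|\kappa_j(f)|\leq\kappa_j(h)$ for every $j\geq1$, the non-admissible cases being trivial. Isolating the partition with a single block, we get
\[
\E[Y^p]-\big|\E[X(f)^p]\big|\geq\kappa_p(h)-|\kappa_p(f)|.
\]
This gives \eqref{mom}, and shows that equality forces $f\in\M$. Conversely, if $g\in\M$, then $X(g)$ has the law of $\pm Y$, by self-similarity and stationarity of the increments. Finally, $d_W(X(f),X(g))\leq\|f-g\|$, so \eqref{wass} follows from \eqref{mom} with $p=4$.
\end{proof}

Let us compute the constants. Let $z_1,z_2,\dots$ be independent uniform points on the unit circle, and set
\[
z_{ij}=|z_i-z_j|,\qquad m_a=\E[z_{12}^{-a}]=\frac{\Gamma(1-a)}{\Gamma(1-a/2)^2}.
\]
The substitution $t_j=\tan x_j$ gives $|t_j-t_k|=\frac12|e^{2ix_j}-e^{2ix_k}|\,(1+t_j^2)^{1/2}(1+t_k^2)^{1/2}$. It turns \eqref{time} into
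\begin{equation}\label{circle}
\kappa_p(h)=(q!\,m_{q\alpha})^{-p/2}\sum_{G\in\mathcal G_p}\E\Big[\prod_{ij\in G}z_{ij}^{-\alpha}\Big].
\end{equation}
In a diagram with four vertices, opposite edges have the same multiplicity. There are $q!^4/(r!s!t!)^2$ diagrams with multiplicities $r,s,t$, where $r+s+t=q$. The disconnected ones account for the term $3$ in $\E[Y^4]=3+\kappa_4(h)$. Hence
\begin{equation}\label{Y4}
\E[Y^4]=\frac1{m_{q\alpha}^2}\sum_{r+s+t=q}\Big(\frac{q!}{r!s!t!}\Big)^2\E\big[(z_{12}z_{34})^{-r\alpha}(z_{13}z_{24})^{-s\alpha}(z_{14}z_{23})^{-t\alpha}\big].
\end{equation}
For $q=2$, the set $\mathcal G_p$ consists of $2^{p-1}(p-1)!$ cycles. The Fourier coefficients of $|1-z|^{-\alpha}$ are $m_\alpha\beta_n$, with $\beta_n$ as below, so \eqref{circle} becomes
\begin{equation}\label{ros}
\kappa_p(h)=2^{\frac p2-1}(p-1)!\,\frac{\sum_{n\in\mathbb Z}\beta_n^p}{\big(\sum_{n\in\mathbb Z}\beta_n^2\big)^{p/2}},\qquad\beta_n=\prod_{j=1}^{|n|}\frac{2j-1-H}{2j-1+H}.
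\end{equation}

Since the same integrand is extremal for every $p$, we also obtain the best uniform tail bound, in closed form for every order.

\begin{corollary}
We have
\[
\lim_{x\to\infty}x^{-2/q}\log\sup_{\|f\|=1}\mathbf P\big(|X(f)|>x\big)=-\tau,\qquad\text{where }\tau=\frac{(q!\,m_{q\alpha})^{1/q}}{2m_\alpha}.
\]
\end{corollary}

\begin{proof}
The same substitution shows that $\|(1+t^2)^{a/2-1}\|_a^2=2^a\pi^2m_a$. So the constant in (A5) is $A_a=((2\pi)^am_a)^{1/2}$, and $\|h\|_{L^{1/H}}=1/A_{q\alpha}$. For $\|\phi\|_{L^2(\R)}\leq1$ and $u(t)=\int k_t\phi$, H\"older's inequality and (A5) give
\[
\Big|\int L_h\,\phi^{\otimes q}\Big|=\Big|\int hu^q\Big|\leq\|h\|_{L^{1/H}}\|u\|_{L^{2/\alpha}}^q\leq\Big(\frac{m_\alpha^q}{m_{q\alpha}}\Big)^{1/2}.
\]
Both inequalities are equalities when $u$ is the unit vector of $\Hs'_\alpha$ proportional to $(1+t^2)^{-\alpha/2}$. By (A4), $x^{-2/q}\log\mathbf P(|Y|>x)\to-\tau$, which gives the lower bound.

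Let $0<\tau'<\tau$. Then $C'=\E[\exp(\tau'|Y|^{2/q})]$ is finite, and $\E[Y^p]\leq C'\big(\frac{pq}{2e\tau'}\big)^{pq/2}$. Take for $p$ the largest even integer with $pq\leq2\tau'x^{2/q}$. For large $x$, Theorem \ref{main} and Markov's inequality give
\[
\mathbf P(|X(f)|>x)\leq C'e^{-pq/2}\leq C'e^{q-\tau'x^{2/q}}
\]
for every unit vector $f$.
\end{proof}

\section{The choice of the wavelet in the estimation of the Hurst parameter}\label{s5}

For $\Psi\in\mathcal W_Q$, put $f=f_\Psi/\|f_\Psi\|$. By \eqref{K} and \eqref{coef}, $K_{\Psi,H}=2+\kappa_4(f)$.

The estimator of \cite{LT} is a log-regression, over $d$ scales, of the empirical means $\widehat S_{N,M}$ of the selected squared coefficients. With two scales, it is
\[
\widehat H_N=\tfrac12\log_2\big(\widehat S_{N,1}/\widehat S_{N,2}\big)-\tfrac12.
\]
Let $Df=2^Hf(2\,\cdot)$. The limiting covariance matrix in \cite[Theorem 2]{LT} is that of $(X(f)^2,X(Df)^2)$, by \eqref{coef}. So the asymptotic variance of $\widehat H_N$ is
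\begin{equation}\label{sigma}
\sigma_\Psi^2=\frac{K_{\Psi,H}-\operatorname{Cov}\big(X(f)^2,X(Df)^2\big)}{2(\log2)^2}=\frac{\E\big[X(f-Df)^2X(f+Df)^2\big]}{4(\log2)^2}.
\end{equation}

\begin{theorem}
Let $K^*=\E[Y^4]-1$, given by \eqref{Y4}. For every $Q\geq1$,
\[
\{K_{\Psi,H}:\Psi\in\mathcal W_Q\}=(2,K^*),\qquad\{\sigma_\Psi^2:\Psi\in\mathcal W_Q\}=\Big(0,\frac{K^*}{2(\log2)^2}\Big).
\]
Moreover, for $\Psi_n\in\mathcal W_Q$ and $f_n=f_{\Psi_n}/\|f_{\Psi_n}\|$, we have $K_{\Psi_n,H}\to2$ if and only if $\rho(f_n)\to0$, and $K_{\Psi_n,H}\to K^*$ if and only if $\dist(f_n,\M)\to0$.
\end{theorem}

\begin{proof}
The last assertion follows from Theorems \ref{clt} and \ref{main}. The same theorems give $2<K_{\Psi,H}<K^*$, since $\rho(f)>0$ and no element of $\M$ has compact support. By (A3) and \eqref{sigma},
\begin{equation}\label{sigmabound}
\frac{\|f-Df\|^2\|f+Df\|^2}{4(\log2)^2}\leq\sigma_\Psi^2\leq\min\Big(\frac{K_{\Psi,H}}{2(\log2)^2},\,C\|f-Df\|^2\Big).
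\end{equation}
The left-hand side is positive, because $D^2$ fixes no nonzero vector. So the two sets are contained in the announced intervals. They are themselves intervals: any two elements of $\mathcal W_Q$ are joined by a polygonal path in $\mathcal W_Q$, along which $K_{\Psi,H}$ and $\sigma^2_\Psi$ vary continuously. It remains to approach the four endpoints.

Let $\mathcal D=\{\varphi^{(Q-1)}:\varphi\in C_c^\infty\}$. If a nonzero $g\in\mathcal D$ is supported in $[0,1]$, then $g=f_\Psi$ with $\Psi=-g'\in\mathcal W_Q$. The space $\mathcal D$ is stable under affine changes of variable. It is dense in $\Hs$, because an element of $\Hs'\subset L^{1/(1-H)}$ which annihilates it is a polynomial, hence zero. Consequently, $2+\kappa_4(g)$ is a limit of values of $K_{\Psi,H}$ for every unit vector $g\in\Hs$. Taking $g=h$ gives the endpoint $K^*$.

In the rest of the proof, the constants may depend on an auxiliary function $\varphi$. Take $g_n(t)=\varphi(t)\cos(nt)$, with $\varphi\in C_c^\infty$ nonzero. The Fourier expression of the norm gives $\|g_n\|\geq c\,n^{1/2-H}$ for large $n$. Integration by parts gives $|\int_Jg_n|\leq C\min(|J|,1/n)$, so that $\rho(g_n)\leq Cn^{-H}$. By Theorem \ref{clt}, $\kappa_4(g_n/\|g_n\|)\to0$. This gives the endpoint $2$.

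Next, fix a unit vector $g\in\mathcal D$ and let $\gamma_n(t)=n(t-\frac12)$. For large $n$, the function $f=\Pi_{\gamma_n}g$ is supported in $[0,1]$. We have $Df=\Pi_{\gamma_n}w_n$, where $w_n=2^Hg(2\cdot+\,n/2)\rightharpoonup0$. By Lemma \ref{mob} and Proposition \ref{split},
\[
\operatorname{Cov}\big(X(f)^2,X(Df)^2\big)=\Lambda_4(g,g,w_n,w_n)+2\langle g,w_n\rangle^2\longrightarrow0.
\]
Thus \eqref{sigma} tends to $(2+\kappa_4(g))/(2(\log2)^2)$. Letting $g\to h$ gives the upper endpoint for $\sigma_\Psi^2$.

Finally, take a nonzero $\varphi\in\mathcal D$ supported in $[\frac12,1]$, and a dyadic interval $J\subset[\frac12,1]$ with $\int\varphi\chi_J\neq0$. The function $g_n=\sum_{j=0}^{n-1}D^j\varphi$ belongs to $\mathcal D$ and is supported in $[0,1]$. Its Haar coefficients $F_{2^{-j}J}$, for $0\leq j<n$, are all equal to $|J|^{H-1/2}\int\varphi\chi_J$. By \eqref{seq}, $\|g_n\|^2\geq c\,n$, whereas $\|g_n-Dg_n\|\leq2\|\varphi\|$. For $\Psi=-g_n'$, inequality \eqref{sigmabound} gives $\sigma_\Psi^2\leq C/n$.
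\end{proof}

For the Rosenblatt process, \eqref{ros} gives
\[
K^*=2+12\,\frac{\sum_n\beta_n^4}{(\sum_n\beta_n^2)^2}.
\]
This tends to $2$ as $H\to\frac12$ and to $14$ as $H\to1$, the latter being the best bound valid on the whole second chaos.

The theorem concerns the asymptotic variance for a fixed wavelet. It makes no claim that the convergence in \cite{LT} is uniform in $\Psi$. The range of $K_{\Psi,H}$ does not depend on the number of scales, but we have determined the range of the estimator's variance only for $d=2$.

\section{Appendix}

We state here the results taken from the literature. Kernels are symmetric elements of $L^2(\R^q)$, and $\E[I_q(L)^2]=q!\|L\|_{L^2}^2$. The contraction $L\otimes_rL'$ is obtained by identifying $r$ variables of $L$ with $r$ variables of $L'$ and integrating them out.

\medskip\noindent\textbf{(A1)} (Diagram formula, \cite[Chapter 7]{PT}.) A diagram is a perfect matching of $\{1,\dots,p\}\times\{1,\dots,q\}$ in which matched points have different first coordinates. It defines a $q$-regular multigraph on $\{1,\dots,p\}$. Let $\mathcal G_p$ be the set of diagrams whose multigraph is connected. The joint cumulant of $I_q(L_1),\dots,I_q(L_p)$ equals
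\[
\sum_{G\in\mathcal G_p}\int\prod_{i=1}^pL_i\big((y_e)_{e\ni i}\big)\prod_{e\in G}dy_e.
\]
We also use the generalized Cauchy--Schwarz inequality \cite[Lemma 4.1]{BBNP}: if each variable appears in exactly two factors of a product, the integral of the modulus of the product is at most the product of the $L^2$ norms of the factors.

\medskip\noindent\textbf{(A2)} (Fourth moment theorem, \cite{NuPe} and \cite[Section 5.2]{NP}.) If $F=I_q(L)$ has variance one, then $\E[F^4]-3$ lies between two positive multiples, depending only on $q$, of $\sum_{r=1}^{q-1}\|L\otimes_rL\|_{L^2}^2$. Moreover, $d_W(F,N(0,1))\leq C\sqrt{\E[F^4]-3}$. A sequence of such variables converges in distribution to $N(0,1)$ if and only if its fourth moments tend to $3$.

\medskip\noindent\textbf{(A3)} If $F_1$ and $F_2$ belong to the $q$th chaos, then
\[
\E[F_1^2]\E[F_2^2]\leq\E[F_1^2F_2^2]\leq9^q\,\E[F_1^2]\E[F_2^2].
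\]
The first inequality is in \cite{RS}. The second follows from hypercontractivity \cite[Section 2.8]{NP}.

\medskip\noindent\textbf{(A4)} (Borell's theorem, see \cite{Le}.) If $L\neq0$ and $s=\sup_{\|\phi\|_{L^2}\leq1}|\int L\,\phi^{\otimes q}|$, then $x^{-2/q}\log\mathbf P(|I_q(L)|>x)\to-\frac12s^{-2/q}$ as $x\to\infty$.

\medskip\noindent\textbf{(A5)} (Lieb \cite{Li}.) The norm $A_a$ of the embedding $L^{2/(2-a)}\subset\Hs_a$ is attained at $(1+t^2)^{a/2-1}$. By duality, the embedding $\Hs_a'\subset L^{2/a}$ has norm $A_a$, attained at $(1+t^2)^{-a/2}$.

\medskip\noindent\textbf{(A6)} (\cite[Section 2.4]{Ka}.) If all the elements of a subgroup of $PSL_2(\R)$, other than the identity, are elliptic, then they have a common fixed point in the upper half-plane.

\end{document}
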